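# Sharp limits on the data that determine cost functions in a multipopulation mean field game model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few experiments can determine the cost functions of an $n$-population mean field game on the torus from initial value functions. The costs are entire in the densities and vanish at zero density. For running costs of class $C^s$ in the state variable, we find a sharp regularity threshold. No finite set of nowhere vanishing $C^s$ initial densities with disjoint graphs determines them, even if all populations are observed and the terminal costs are zero. In contrast, one explicit positive density, of class $C^\gamma$ for every $\gamma<s$, determines all running costs from the value function of a single population. This requires that chains of running costs link that population to the others at a dense set of states. For running and terminal costs together, with all populations observed, we show that the least possible dimension of a linear family of initial densities is exactly $n$. The proofs combine a Fredholm reduction with expansions of the solution near the initial time.

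## 1 Introduction

We are concerned with the amount of data needed to identify a multipopulation mean field game (MFG). On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the model is

$$
\begin{cases}
-\partial_tu_i-\Delta u_i+\frac12|\nabla u_i|^2=F_i(x,\mathbf m), &\text{in }\mathbb T^d\times(0,T),\\
\partial_tm_i-\Delta m_i-\operatorname{div}(m_i\nabla u_i)=0, &\text{in }\mathbb T^d\times(0,T),\\
u_i(x,T)=G_i(x,\mathbf m(x,T)),\quad m_i(x,0)=m_{i,0}(x), &\text{in }\mathbb T^d,
\end{cases}\tag{1.1}
$$

for $i=1,\dots,n$. Population $i$ has value function $u_i$, density $m_i$, running cost $F_i$ and terminal cost $G_i$. Boldface letters denote $n$-tuples. Such systems describe Nash equilibria of games with many small players [7, 11].

Fix a nonempty set $\mathcal O\subset\{1,\dots,n\}$ of observed populations. An *experiment* prescribes $\mathbf m_0$ and returns

$$
\mathcal M_{(\mathbf F,\mathbf G)}(\mathbf m_0)=\big(u_i(\cdot,0)\big)_{i\in\mathcal O}.
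$$

Ren, Soedjak and Wang [16] study costs that are entire in $\mathbf m$ and vanish at $\mathbf m=0$, and take as data all experiments in a small ball of $[C^{2+\alpha}]^n$. They recover $(\mathbf F,\mathbf G)$ when every population is observed. When $\mathcal O=\{1\}$, they recover costs that are shared by all populations. They also recover state-independent running costs if $\mathbf G=0$ and $\partial_{z_k}F_1(0)\ne0$ for all $k$. They ask whether this coupling condition can be weakened and whether state-dependent costs can be treated.

Here we investigate how far the set of experiments can be reduced. We keep the same dependence on $\mathbf m$, and assume that $\mathbf F$ is $C^s$ and $\mathbf G$ is $C^{s+1}$ in $x$, for some $s>0$. We consider three types of inputs.

**I. Finitely many $C^s$ densities.** One positive $C^s$ density says nothing about the unobserved populations, as long as the costs are weak or the density is small. Their costs can be replaced at will, and a correction of the observed running costs restores the data exactly (Theorem 4.1). Moreover, no finite set of nowhere vanishing $C^s$ densities with disjoint graphs determines $\mathbf F$, even when all populations are observed and $\mathbf G=0$ (Theorem 4.2).

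**II. One density just below $C^s$.** One suitably rough density determines $F_k(x,\cdot)$ whenever a chain of running costs at the state $x$ leads from $\mathcal O$ to $k$ (Theorem 5.3). No smallness, uniqueness of equilibria or knowledge of $\mathbf G$ is needed. For running costs, this answers both questions of [16] with a single experiment. The threshold is exact. For explicit densities with Fourier amplitudes $\omega_k(k!)^{-s}$ at the frequencies $k!$, where $1\le\omega_k\le k$ is nondecreasing, uniqueness for connected couplings holds if and only if $\omega_k\to\infty$ (Corollary 5.4).

**III. Linear families.** Terminal costs cannot be determined by finitely many experiments, nor by a linear family of dimension less than $n$ (Theorem 6.1). An explicit family of dimension $n$, again just below $C^s$, determines both $\mathbf F$ and $\mathbf G$ when all populations are observed. The same family works for single-population data if every population is reached by a chain at a dense set of states (Theorem 6.2).

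The inverse problem for $n=1$ was solved by Liu, Mou and Zhang [14] using multilinearization, which is also the method of [16]. In [17] a state-independent cost is recovered from two averages of $u(\cdot,0)$, using probability densities only. These theorems are stated for infinite-dimensional sets of inputs; see [13, 15] for surveys. Carleman estimates recover a spatial coefficient of an MFG from one solution, using observations at further times [8, 10]. For other equations, one singular or random input can replace many measurements [6, 19], and measurement counts for polynomial nonlinearities appear in [12]. We know of no earlier threshold of the type I–II, and of no recovery of unobserved populations from one experiment.

Several of our tools are borrowed. The roughness condition adapts the "true roughness" of Friz and Shekhar [3], which builds on Hairer and Pillai [5]. Our expansions are elementary pointwise versions of Bony's paralinearization [2] and of the paracontrolled ansatz [4]. Fredholm arguments for parabolic problems with data at one time are classical; see Isakov [9].

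Section 2 fixes notation, and Section 3 treats the forward problem. The three types of inputs are studied in Sections 4, 5 and 6. Section 7 lists what remains open.

## 2 Notation and admissible costs

Let $P_t=e^{t\Delta}$. The operator $\Delta^{-1}$ inverts $\Delta$ on functions of mean zero and annihilates constants. For $\gamma>0$, $C^\gamma$ is the Hölder–Zygmund space on $\mathbb T^d$, which is the usual Hölder space when $\gamma\notin\mathbb N$. We use the following standard facts [1, 18]. For any integer $k>\gamma$,

$$
\|f\|_{C^\gamma}\simeq\|f\|_\infty+\max_{|\kappa|=k}\ \sup_{0<\tau\le1}\tau^{(k-\gamma)/2}\|D^\kappa P_\tau f\|_\infty. \tag{2.1}
$$

Products satisfy

$$
\|fg\|_{C^\gamma}\le C\big(\|f\|_{C^\gamma}\|g\|_\infty+\|f\|_\infty\|g\|_{C^\gamma}\big). \tag{2.2}
$$

Finally, if $\phi$ is smooth on an interval containing the range of $g$, then $\|\phi\circ g\|_{C^\gamma}$ is bounded by finitely many derivatives of $\phi$ on that interval, times a constant depending on $\|g\|_{C^\gamma}$.

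Let $X^\gamma_T$ be the space of continuous functions on $\mathbb T^d\times[0,T]$ that are bounded in $C^\gamma$ uniformly in $t$. For $\gamma=0$ we require only continuity. Put

$$
If(t)=\int_0^tP_{t-r}f(r)\,dr,\qquad J_Tf(t)=\int_t^TP_{r-t}f(r)\,dr .
$$

Integrating (2.1) in time gives the Schauder bounds, which are uniform over shorter time intervals:

$$
I\operatorname{div}:X_T^\gamma\to X_T^{\gamma+1},\qquad J_T:X_T^\gamma\to X_T^{\gamma+2}\qquad(\gamma\ge0). \tag{2.3}
$$

Throughout, $s>0$ and an integer $L\ge s+2$ are fixed, and $\mathbf h(t)=P_t\mathbf m_0$.

**Definition 2.1.** The class $\mathcal A_s$ consists of the series $U(x,\mathbf z)=\sum_{|\nu|\ge1}U^{(\nu)}(x)\mathbf z^\nu/\nu!$ with real coefficients such that

$$
\|U\|_{s,R}:=\sum_\nu\|U^{(\nu)}\|_{C^s}R^{|\nu|}/\nu!<\infty\quad\text{for all }R>0.
$$

A pair $(\mathbf F,\mathbf G)$ is *admissible* if $\mathbf F\in\mathcal A_s^n$ and $\mathbf G\in\mathcal A_{s+1}^n$. We write $\|(\mathbf F,\mathbf G)\|_R=\sum_i(\|F_i\|_{s,R}+\|G_i\|_{s+1,R})$.

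The running costs of [16] correspond to $s=\alpha\in(0,1)$. State-independent costs belong to $\mathcal A_s$ for every $s$. The extra derivative of $\mathbf G$ is used only to construct solutions.

**Definition 2.2.** Population $k$ is *visible at $x$* for $\mathbf F$ if there is a chain $i_0,\dots,i_r=k$, with $i_0\in\mathcal O$ and $r\ge0$, such that $\partial_{z_{i_{l+1}}}F_{i_l}(x,\cdot)\not\equiv0$ for $0\le l<r$.

Observed populations are always visible. A chain at $x$ is also a chain at all nearby points.

A *solution* of (1.1) is a continuous distributional solution such that $\nabla\mathbf u$ is continuous on $\mathbb T^d\times[0,T)$. For every $T_0<T$ it satisfies, on $[0,T_0]$,

$$
m_i=h_i+I\operatorname{div}(m_i\nabla u_i),\qquad
u_i=P_{T_0-t}u_i(T_0)+J_{T_0}\big[F_i(\cdot,\mathbf m)-\tfrac12|\nabla u_i|^2\big]. \tag{2.4}
$$

When two games are compared, a tilde marks the second and a bar marks the difference, as in $\bar u_i=u_i-\tilde u_i$.

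## 3 The forward problem and its expansion

### 3.1 Well-posedness and regularity

**Lemma 3.1.** *Let $0<\gamma\le s$ and $K>0$. For all large $R$ there is $\epsilon_0>0$ with the following property. If $\|\mathbf m_0\|_{C^\gamma}<K$ and $\|(\mathbf F,\mathbf G)\|_R<\epsilon_0$, then (1.1) has a unique solution with $(\mathbf u,\mathbf m-\mathbf h)$ in a fixed small neighborhood of $0$ in $[X^{\gamma+1}_T]^{2n}$. This solution, and $\mathbf u(\cdot,0)\in[C^{\gamma+2}]^n$, depend analytically on $(\mathbf m_0,\mathbf F,\mathbf G)$. At zero costs, the derivative of $u_i(\cdot,0)$ with respect to the running cost is*

$$
F_i\longmapsto\int_0^TP_t\big[F_i(\cdot,\mathbf h(t))\big]\,dt. \tag{3.1}
$$

*Proof.* With $\mathbf m=\mathbf h+\mathbf w$, we seek a fixed point of

$$
u_i=P_{T-t}G_i(\cdot,\mathbf m(T))+J_T\big[F_i(\cdot,\mathbf m)-\tfrac12|\nabla u_i|^2\big],\qquad w_i=I\operatorname{div}(m_i\nabla u_i). \tag{3.2}
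$$

Note that $\mathbf m(T)\in C^{\gamma+1}$, since $\mathbf h(T)$ is smooth. By (2.2) and (2.3), for large $R$ the right side is analytic in all its arguments, with values in $[X_T^{\gamma+1}]^{2n}$.

Take $\eta$ small and $\epsilon_0=\eta^3$. On the set $\{\|\mathbf u\|\le\eta^2,\ \|\mathbf w\|\le\eta\}$, the two components have norms $O(\eta^3)$ and $O(\eta^2)$. The map has Lipschitz constant $O(\eta)$ for the norm $\eta^{-1}\|\mathbf u\|+\|\mathbf w\|$. It therefore has a unique fixed point, which is analytic in the parameters by the implicit function theorem.

Setting $t=0$ in (3.2) gives the claim about $\mathbf u(\cdot,0)$. At zero costs we have $\mathbf u=\mathbf w=0$, and (3.1) follows. ∎

We call this the *small solution* and use it to define $\mathcal M_{(\mathbf F,\mathbf G)}$. The substitution

$$
\mathbf m\mapsto\mathbf m/\delta,\qquad(\mathbf F,\mathbf G)(x,\mathbf z)\mapsto(\mathbf F,\mathbf G)(x,\delta\mathbf z) \tag{3.3}
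$$

preserves (1.1), and it makes any admissible pair small as $\delta\to0$. Hence the lemma also covers arbitrary admissible costs with small $\mathbf m_0$, which is the regime of [16].

**Lemma 3.2.** *Let $0<\beta\le s$ and $\mathbf m_0\in[C^\beta]^n$. For every $T_0<T$, every solution satisfies $\mathbf m-\mathbf h\in X^{\beta+1}_{T_0}$ and $\mathbf u\in X^{\beta+2}_{T_0}$.*

*Proof.* Suppose that the sources $m_i\nabla u_i$ and $F_i(\cdot,\mathbf m)-\frac12|\nabla u_i|^2$ lie in $X^\gamma_{T_1}$, where $\gamma\le\beta$ and $T_1<T$. This is true for $\gamma=0$. By (2.3) and (2.4), $\mathbf m-\mathbf h\in X^{\gamma+1}_{T_2}$ and $\mathbf u\in X^{\gamma+2}_{T_2}$ for $T_2<T_1$. The sources then lie in $X_{T_2}^{\min(\gamma+1,\beta)}$. Finitely many repetitions prove the lemma. ∎

### 3.2 Expansions near the initial time

In this subsection $\mathbf m_0\in[C^\gamma]^n$ for all $\gamma<s$. Choose $0<\theta<\min(1,s/2)$ such that $\beta:=s-\theta$ is not an integer. Fix $x_0\in\mathbb T^d$ and $0<T_0<T$, and drop the subscript $T_0$. We lift functions to $\mathbb R^d$ and put $\rho=|x-x_0|+\sqrt t$.

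For $0<\gamma\le s+3$, let $\mathcal N^\gamma$ be the space of $f\in X^0$ such that, for every multi-index $\kappa$ with $|\kappa|\ge2L$,

$$
|D^\kappa P_\sigma f(x_0,t)|\le C_\kappa\,\sigma^{(\gamma-|\kappa|)/2}\qquad\text{for }0\le t\le T_0,\ \sigma\ge t,\ \sigma>0. \tag{3.4}
$$

The left side decays exponentially as $\sigma\to\infty$. Thus only small $\sigma$ matter, and the spaces decrease as $\gamma$ grows. Functions of $x$ alone are regarded as constant in time. In particular, $f\in\mathcal N^\gamma$ implies $f(\cdot,0)\in\mathcal N^\gamma$.

**Lemma 3.3.** *The following hold whenever the indices lie in $(0,s+3]$.*

*(i) The space $\mathcal N^\gamma$ contains $X^\gamma$, all $f\in X^0$ that vanish for $x$ near $x_0$, and all $P_{T_0-t}\phi$ with $\phi$ continuous.*

*(ii) If $f\in\mathcal N^\gamma$, then $I\operatorname{div}f\in\mathcal N^{\gamma+1}$ and $Jf\in\mathcal N^{\gamma+2}$. If $\nabla f$ is continuous, then $\nabla f\in\mathcal N^{\gamma-1}$.*

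*(iii) Let $f\in X^\gamma$ and $g\in X^{\gamma'}$ with $\gamma,\gamma'\in\{\beta,\beta+1\}$. If $|f|\le C\rho^\mu$ and $|g|\le C\rho^{\mu'}$, where $0\le\mu\le\gamma$ and $0\le\mu'\le\gamma'$, then $fg\in\mathcal N^{\min(\gamma+\mu',\,\gamma'+\mu)}$.*

*Proof.* Part (i) follows from (2.1) and the Gaussian bounds on the heat kernel.

For (ii), apply (3.4) to $P_{\sigma+t-r}f(r)$ under the integral defining $I$, and to $P_{\sigma+r-t}f(r)$ under the integral defining $J$. In both cases the heat time is at least $r$. The resulting bounds are

$$
Ct\,\sigma^{(\gamma-1-|\kappa|)/2}\qquad\text{and}\qquad C\int_0^\infty(\sigma+r)^{(\gamma-|\kappa|)/2}dr.
$$

These suffice because $t\le\sigma$ and $|\kappa|>\gamma+2$. The claim about $\nabla f$ is immediate.

For (iii), write $f=\Pi+E$ and $g=\Pi'+E'$, where $\Pi,\Pi'$ are the Taylor polynomials in $x$ at $x_0$. Then $|E|\le C\rho^\gamma$ and $|E'|\le C\rho^{\gamma'}$, so

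$$
|fg-\Pi\Pi'|=|Eg+E'f-EE'|\le C(\rho^{\gamma+\mu'}+\rho^{\gamma'+\mu}+\rho^{\gamma+\gamma'}).
$$

The polynomial $\Pi\Pi'$ has degree less than $2L$, so $D^\kappa P_\sigma$ annihilates it. For $t\le\sigma$, the integral of $\rho^a$ against the absolute value of the kernel of $D^\kappa P_\sigma$ at $x_0$ is at most $C\sigma^{(a-|\kappa|)/2}$. This gives (3.4). ∎

**Proposition 3.4.** *Let $(\mathbf u,\mathbf m)$ and $(\tilde{\mathbf u},\tilde{\mathbf m})$ be solutions with running costs $\mathbf F,\tilde{\mathbf F}\in\mathcal A_s^n$ and the same $\mathbf m_0$. Put*

$$
\mathbf z_0=\mathbf m_0(x_0),\qquad a_{ij}=\partial_{z_j}F_i(x_0,\mathbf z_0),\qquad q_j=\nabla\bar u_j(x_0,0).
$$

*(a) If $\mathbf z\mapsto U(\cdot,\mathbf z)$ is entire with values in $C^s$, then $U(\cdot,\mathbf m)\equiv\sum_j\partial_{z_j}U(x_0,\mathbf z_0)\,h_j \pmod{\mathcal N^s}$.*

*(b) We have $u_i\equiv-\frac12\sum_ja_{ij}\Delta^{-1}h_j\pmod{\mathcal N^{s+2}}$.*

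*(c) If $F_i(x,\cdot)=\tilde F_i(x,\cdot)$ for $x$ near $x_0$, then*

$$
\bar u_i(\cdot,0)\equiv\frac14\sum_ja_{ij}\,(q_j-q_i)\cdot\nabla\Delta^{-2}m_{j,0}\pmod{\mathcal N^{s+3}}.
$$

*Proof.* Put $p_j=\nabla u_j(x_0,0)$. Recall that $\|P_tf-f\|_\infty+\sqrt t\,\|\nabla P_tf\|_\infty\le Ct^{\theta/2}\|f\|_{C^\theta}$. With Lemma 3.2 and Duhamel's formulas on $[0,t]$, this gives

$$
|\mathbf m-\mathbf h|\le Ct^{(1+\theta)/2},\qquad|\mathbf m-\mathbf z_0|+|\nabla u_j-p_j|\le C\rho^\theta. \tag{3.5}
$$

The same bounds hold for the second solution.

**Step I.** Write

$$
U(x,\mathbf m)=U(x,\mathbf z_0)+\sum_jA_j\,(m_j-z_{0,j}),\qquad A_j=\int_0^1\partial_{z_j}U\big(x,\mathbf z_0+r(\mathbf m-\mathbf z_0)\big)dr.
$$

The first term is in $C^s$. Both $A_j-\partial_{z_j}U(x_0,\mathbf z_0)$ and $m_j-z_{0,j}$ lie in $X^\beta$ and are $O(\rho^\theta)$. By Lemma 3.3(iii), their product lies in $\mathcal N^{\beta+\theta}=\mathcal N^s$. Since $m_j-h_j\in X^{\beta+1}\subset\mathcal N^s$, we obtain (a).

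**Step II.** We have $|\nabla u_i|^2\in X^{\beta+1}\subset\mathcal N^s$. Hence (2.4), part (a) and Lemma 3.3 give $u_i\equiv\sum_ja_{ij}Jh_j$ modulo $\mathcal N^{s+2}$. Part (b) follows from

$$
Jh_j=(T_0-t)\int_{\mathbb T^d}m_{j,0}\,dx+\tfrac12\Delta^{-1}(P_{2T_0-t}-P_t)m_{j,0}. \tag{3.6}
$$

**Step III.** We expand each term in the equation for $\bar u_i$ to one further order.

First, $|\nabla u_i-p_i|^2\in\mathcal N^{\beta+1+\theta}=\mathcal N^{s+1}$ by Lemma 3.3(iii). Using (b),

$$
\tfrac12|\nabla u_i|^2\equiv p_i\cdot\nabla u_i\equiv-\tfrac12\sum_ja_{ij}\,p_i\cdot\nabla\Delta^{-1}h_j\pmod{\mathcal N^{s+1}}. \tag{3.7}
$$

Next,

$$
m_j\nabla u_j=(m_j-z_{0,j})(\nabla u_j-p_j)+z_{0,j}(\nabla u_j-p_j)+p_jm_j\equiv p_jh_j\pmod{\mathcal N^s}.
$$

Since $I\operatorname{div}(p_jh_j)=t\,p_j\cdot\nabla h_j$, subtracting the corresponding formulas for the two solutions gives

$$
\bar m_j\equiv t\,q_j\cdot\nabla h_j\pmod{\mathcal N^{s+1}}. \tag{3.8}
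$$

Finally, for $x$ near $x_0$,

$$
F_i(x,\mathbf m)-\tilde F_i(x,\tilde{\mathbf m})=\sum_jB_j\bar m_j,\qquad B_j=\int_0^1\partial_{z_j}F_i(x,\tilde{\mathbf m}+r\bar{\mathbf m})\,dr.
$$

Here $B_j-a_{ij}\in X^\beta$ is $O(\rho^\theta)$, and $\bar m_j\in X^{\beta+1}$ is $O(\rho^{1+\theta})$ by (3.5). Their product therefore lies in $\mathcal N^{s+1}$.

The coefficients $a_{ij}$ are the same for both games. By (3.7) and (3.8), the source in the equation for $\bar u_i$ is thus

$$
\sum_ja_{ij}\Big(t\,q_j\cdot\nabla h_j+\tfrac12\,q_i\cdot\nabla\Delta^{-1}h_j\Big)\pmod{\mathcal N^{s+1}}.
$$

Up to smooth functions, $J(t\nabla h_j)(0)=\frac14\nabla\Delta^{-2}m_{j,0}$ and $J(\nabla\Delta^{-1}h_j)(0)=-\frac12\nabla\Delta^{-2}m_{j,0}$, as one checks on each Fourier mode. Applying $J$ proves (c). ∎

## 4 Non-uniqueness from finitely many $C^s$ densities

We begin with the lower bounds. Both use the operator $S=\int_0^TP_t\,dt$. It is an isomorphism from $C^s$ onto $C^{s+2}$, since it equals $T$ on constants and $(-\Delta)^{-1}(1-P_T)$ on functions of mean zero.

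### 4.1 One experiment

**Theorem 4.1.** *Let $\mathbf m_0\in[C^s]^n$ satisfy $\sum_jm_{j,0}>0$ on $\mathbb T^d$. There are a state-independent $\ell\in\mathcal A_s$ and $R,\epsilon_1>0$ with the following property. For any admissible pairs $(\mathbf F,\mathbf G)$ and $(\hat{\mathbf F},\hat{\mathbf G})$ with norms $\|\cdot\|_R<\epsilon_1$, there are functions $f_i\in C^s$, $i\in\mathcal O$, such that the costs*

$$
\tilde F_i=\hat F_i+f_i(x)\ell(\mathbf z)\quad(i\in\mathcal O),\qquad\tilde F_i=\hat F_i\quad(i\notin\mathcal O)
$$

*satisfy $\mathcal M_{(\tilde{\mathbf F},\hat{\mathbf G})}(\mathbf m_0)=\mathcal M_{(\mathbf F,\mathbf G)}(\mathbf m_0)$.*

*Proof.* Let $\ell(\mathbf z)=1-\exp(-\Lambda\sum_jz_j)$. The function $\sum_jh_j$ is bounded in $C^s$ and bounded below by some $c>0$. For some $k$ and all $\Lambda\ge1$, we therefore have

$$
\sup_t\|\ell(\mathbf h(t))-1\|_{C^s}\le C\Lambda^ke^{-c\Lambda}.
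$$

By (2.3), the operator $f\mapsto\int_0^TP_t[f\ell(\mathbf h(t))]dt$ converges to $S$ in operator norm as $\Lambda\to\infty$. Fix $\Lambda$ so large that it is invertible.

By Lemma 3.1 with $\gamma=s$, the difference $\mathcal M_{(\tilde{\mathbf F},\hat{\mathbf G})}(\mathbf m_0)-\mathcal M_{(\mathbf F,\mathbf G)}(\mathbf m_0)$ is an analytic $C^{s+2}$-valued function of the $f_i$ and the two pairs. It vanishes at the origin. By (3.1), its derivative there with respect to $(f_i)_{i\in\mathcal O}$ is the above invertible operator in each component. The implicit function theorem completes the proof. ∎

Thus every choice of weak costs for the unobserved populations is consistent with the data. By (3.3), the same conclusion holds for *arbitrary* admissible pairs and the density $\delta\mathbf m_0$, with $\ell(\mathbf z/\delta)$ in place of $\ell$, once $\delta$ is small.

### 4.2 Several experiments

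Call $\mathbf m_0^1,\dots,\mathbf m_0^N$ *separated* if the vectors $0,\mathbf m_0^1(x),\dots,\mathbf m_0^N(x)$ are pairwise distinct at each $x$. For $N=1$ this only says that $\mathbf m_0^1$ never vanishes.

**Theorem 4.2.** *Let $\mathbf m_0^1,\dots,\mathbf m_0^N\in[C^s]^n$ be separated, and let $\mathcal O=\{1,\dots,n\}$. There are $\mathbf F,\tilde{\mathbf F}\in\mathcal A_s^n$, polynomial in $\mathbf z$, such that*

$$
\mathcal M_{(\mathbf F,0)}(\mathbf m_0^a)=\mathcal M_{(\tilde{\mathbf F},0)}(\mathbf m_0^a),\qquad a=1,\dots,N,
$$

*while $F_i(x,\cdot)\ne\tilde F_i(x,\cdot)$ for all $i$ and $x$. Moreover, all coefficients $\partial_{z_j}F_i(x,0)$ and $\partial_{z_j}\tilde F_i(x,0)$ are positive.*

*Proof.* **Step I.** We build corrections that act on one experiment at a time. Put $\mathbf m_0^0=0$ and, for $1\le a\le N$,

$$
\ell_a(x,\mathbf z)=\prod_{\substack{0\le b\le N\\ b\ne a}}\frac{(\mathbf z-\mathbf m_0^b(x))\cdot(\mathbf m_0^a(x)-\mathbf m_0^b(x))}{|\mathbf m_0^a(x)-\mathbf m_0^b(x)|^2}.
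$$

Then $\ell_a\in\mathcal A_s$ has degree $N$, and $\ell_a(x,\mathbf m_0^b(x))=\delta_{ab}$. Define $\mathcal L:[C^s]^N\to[C^{s+2}]^N$ by

$$
(\mathcal Lf)_b=\int_0^TP_t\Big[\sum_af_a\,\ell_a(\cdot,\mathbf h^b(t))\Big]dt=Sf_b+(\mathcal Kf)_b.
$$

The operator $\mathcal K$ is given by the same integral, with $\ell_a(\cdot,\mathbf h^b(t))$ replaced by $e_{ab}(t)=\ell_a(\cdot,\mathbf h^b(t))-\delta_{ab}$. These functions are bounded in $C^s$ and tend to zero uniformly as $t\to0$.

Split the integral at $t=\tau$. Using (2.2) and (2.3) on $[0,\tau]$, and the smoothing of $P_t$ on $[\tau,T]$, we get

$$
\|\mathcal Kf\|_{C^{s+2}}\le C\max_{a,b}\sup_{t\le\tau}\|e_{ab}(t)\|_\infty\,\|f\|_{C^s}+C_\tau\|f\|_\infty .
$$

The first coefficient tends to zero with $\tau$, and bounded sequences in $C^s$ have uniformly convergent subsequences. Hence $\mathcal K$ is compact and $\mathcal L$ is Fredholm.

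Let $Y$ be a closed complement of $\ker\mathcal L$, and let $E$ be a finite-dimensional complement of its range. Let $\Pi$ be the projection onto the range along $E$, and put $M=n\dim E$.

**Step II.** We match all but finitely many components of the data. For $c\in\mathbb R$, $\zeta\in\mathbb R^{M+1}$ and $f=(f_{i,a})\in Y^n$, consider the costs

$$
F_i^{c,\zeta,f}=c\sum_jz_j+\sum_{k=1}^{M+1}\zeta_kz_1^{N+k}+\sum_af_{i,a}\ell_a,\qquad\mathbf G=0.
$$

Let $\mathcal U(c,\zeta,f)\in[C^{s+2}]^{nN}$ collect the data of all $N$ experiments. By (3.1), its derivative in $f$ at the origin is $\mathcal L|_Y$ for each population. The implicit function theorem gives a continuous $f(c,\zeta)$, defined near the origin, such that

$$
\Pi\,\mathcal U(c,\zeta,f(c,\zeta))=\Pi\,\mathcal U(c,0,0),\qquad f(c,0)=0.
$$

**Step III.** Fix a small $c>0$. On a small sphere $|\zeta|=r$, the map

$$
\zeta\mapsto(1-\Pi)\,\mathcal U(c,\zeta,f(c,\zeta))
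$$

is continuous with values in $E^n\cong\mathbb R^M$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\zeta$. The corresponding games have identical data. Their coefficients of degree greater than $N$ differ, for every $i$ and $x$. For small $r$, their linear coefficients are at least $c/2$. ∎

**Remark 4.3.** State-independent costs are subject to a different obstruction. If $n\ge d+3$, no finite set of trigonometric polynomials $\mathbf m_0^a$ determines them, even under the coupling condition of [16].

Indeed, $h_2^a,\dots,h_n^a$ are rational functions of the $d+1$ quantities $e^{2\pi\mathrm ix_l}$ and $e^{-4\pi^2t}$. They therefore satisfy a nontrivial real polynomial relation $Q_a=0$. Put $Q=z_2\prod_aQ_a(z_2,\dots,z_n)$ and take $c>0$ small. With $\mathbf G=0$, the running costs $c(\sum_jz_j,0,\dots,0)$ and $c(\sum_jz_j,Q,\dots,Q)$ have the same small solution in every experiment, with $u_k=0$ and $m_k=h_k$ for $k\ge2$.

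## 5 Reconstructing $\mathbf F$ from one rough density

We now show that the regularity assumption of Section 4 cannot be weakened.

**Definition 5.1.** A point $x_0$ is a *rough point* of $\mathbf m_0$ if, for every nonzero $(b_1,\dots,b_n)\in(\mathbb R^d)^n$,

$$
\limsup_{\tau\to0}\ \tau^{L+(1-s)/2}\Big|\sum_jb_j\cdot\nabla\Delta^LP_\tau m_{j,0}(x_0)\Big|=\infty. \tag{5.1}
$$

We call $\mathbf m_0$ *$s$-rough* if it lies in $[C^\gamma]^n$ for all $\gamma<s$ and its rough points are dense.

To construct examples, label the $nd$ residue classes of positive integers modulo $nd$ as $K_{j,l}$, with $1\le j\le n$ and $1\le l\le d$. Given weights $1\le\omega_k\le k$, put

$$
W_j(x)=\sum_{l=1}^d\sum_{k\in K_{j,l}}\omega_k\,(k!)^{-s}\sin(2\pi k!\,x_l). \tag{5.2}
$$

**Lemma 5.2.** *Let $m_{j,0}=\phi_j+\eta_jW_j$, with $\phi_j$ smooth and $\eta_j\ne0$. If $(\omega_k)$ is bounded, then $\mathbf m_0\in[C^s]^n$. If $\omega_k\to\infty$, then $\mathbf m_0$ is $s$-rough.*

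*Proof.* Put $\lambda_k=2\pi k!$. The series converges absolutely in $C^\gamma$ for $\gamma<s$. For bounded weights, use (2.1) and the lacunary bound $\sum_k\lambda_k^{p-s}e^{-\tau\lambda_k^2}\le C\tau^{(s-p)/2}$, valid for $p>s$.

Now let $\omega_k\to\infty$, and let $x_0$ have rational coordinates. Put $\varphi(y)=y^{L+(1-s)/2}e^{-y}$. Up to a bounded contribution from the $\phi_j$, the expression in (5.1) is the modulus of

$$
\sum_kc_k\,\omega_k\cos(\lambda_kx_{0,l})\,\varphi(\tau\lambda_k^2),\qquad c_k=(2\pi)^s\eta_jb_{j,l}\ \text{ for }k\in K_{j,l}.
$$

Take $\tau=\lambda_k^{-2}$, with $k$ large in a class on which $c_k\ne0$. The $k$-th cosine equals $1$, so the $k$-th term has modulus $|c_k|\omega_k/e\to\infty$.

For $k'<k$ we have $\varphi(\lambda_{k'}^2/\lambda_k^2)\le k^{-2}$. For $k'>k$ we have $\varphi(\lambda_{k'}^2/\lambda_k^2)\le Ck'^{-4}$. Since $\omega_{k'}\le k'$, the sum of the other terms stays bounded. Thus $x_0$ is a rough point. ∎

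The $W_j$ have mean zero. Hence every smooth positive probability density can be approximated uniformly by positive $s$-rough probability densities.

**Theorem 5.3.** *Let $\mathbf m_0$ be $s$-rough. Let $(\mathbf u,\mathbf m)$ and $(\tilde{\mathbf u},\tilde{\mathbf m})$ be any solutions with initial density $\mathbf m_0$, running costs $\mathbf F,\tilde{\mathbf F}\in\mathcal A_s^n$, and arbitrary terminal costs. Suppose that, on an open set $\Omega\subset\mathbb T^d$,*

$$
\bar u_i(\cdot,0)\in C^{s+3}_{\rm loc}(\Omega)\qquad\text{for all }i\in\mathcal O.
$$

*If population $k$ is visible at $x\in\Omega$ for $\mathbf F$, then $F_k(x,\cdot)=\tilde F_k(x,\cdot)$. If moreover $\bar u_i(\cdot,0)=0$ on $\Omega$ for all $i\in\mathcal O$, then also $\nabla\bar u_k(x,0)=0$.*

*Proof.* We use Definition 5.1 in the following form. At a rough point $x_0$,

$$
\sum_jb_j\cdot\nabla\Delta^LP_\tau m_{j,0}(x_0)=O(\tau^{(s-1)/2-L})\quad\Longrightarrow\quad b_1=\dots=b_n=0. \tag{5.3}
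$$

**Step I.** We show that the graph of $\mathbf m_0$ is a set of uniqueness. Let $U$ be entire in $\mathbf z$ with values in $C^s$, and suppose that $U(x,\mathbf m_0(x))=0$ on an open set $V$.

At a rough point $x_0\in V$, apply $\partial_{x_1}\Delta^LP_\tau$ to Proposition 3.4(a) at $t=0$. By Lemma 3.3(i) and (5.3), $\partial_{z_j}U(x_0,\mathbf m_0(x_0))=0$ for all $j$. By density and continuity, this holds throughout $V$.

Repeating the argument, we find that all $\mathbf z$-derivatives of $U$ vanish on the graph over $V$. Hence $U=0$ on $V\times\mathbb C^n$.

**Step II.** Suppose that $\bar u_i(\cdot,0)\in C^{s+3}_{\rm loc}(V)$ for some $i$. By a cutoff and Lemma 3.3(i), $\bar u_i(\cdot,0)\in\mathcal N^{s+3}$ at every $x_0\in V$. Proposition 3.4(b), applied to both games, gives

$$
\sum_j\partial_{z_j}\bar F_i(x_0,\mathbf m_0(x_0))\,\Delta^{-1}m_{j,0}\in\mathcal N^{s+2}.
$$

At a rough point, apply $\partial_{x_1}\Delta^{L+1}P_\tau$ and use (5.3). It follows that $\partial_{z_j}\bar F_i(x,\mathbf m_0(x))=0$ on $V$. By Step I and $\bar F_i(x,0)=0$, we conclude that $F_i=\tilde F_i$ on $V\times\mathbb C^n$.

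**Step III.** Under the same hypothesis, Proposition 3.4(c) now applies. Applying $\Delta^{L+2}P_\tau$ and (5.3), we obtain, for each $j$,

$$
\partial_{z_j}F_i(x,\mathbf m_0(x))\,\big(\nabla\bar u_j(x,0)-\nabla\bar u_i(x,0)\big)=0. \tag{5.4}
$$

This holds first at rough points, and then on all of $V$ by continuity.

Suppose that $\partial_{z_j}F_i(x,\cdot)\not\equiv0$ for every $x\in V$. By Step I, the first factor in (5.4) cannot vanish on a nonempty open subset of $V$. Therefore $\nabla\bar u_j(\cdot,0)=\nabla\bar u_i(\cdot,0)$ on $V$. In particular, $\bar u_j(\cdot,0)\in C^{s+3}_{\rm loc}(V)$.

**Step IV.** Let $i_0,\dots,i_r=k$ be a chain at $x$. Choose a neighborhood $V\subset\Omega$ of $x$ on which it remains a chain. By Step III and induction along the chain, $\nabla\bar u_k(\cdot,0)=\nabla\bar u_{i_0}(\cdot,0)$ on $V$. Step II with $i=k$ finishes the proof. ∎

**Corollary 5.4.** *Let $m_{j,0}=\phi_j+\eta W_j$ be positive, where the $\phi_j$ are smooth, $\eta\ne0$, and $(\omega_k)$ is nondecreasing. Let $\mathcal O=\{1\}$, and consider the running costs in $\mathcal A_s^n$ for which every population is visible at a dense set of states. The single function $u_1(\cdot,0)$ determines $\mathbf F$ in this class if and only if $\omega_k\to\infty$.*

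*Proof.* If $\omega_k\to\infty$, use Lemma 5.2, Theorem 5.3 and the continuity of the costs in $x$. Otherwise $\mathbf m_0\in[C^s]^n$, and Theorem 4.2 with $N=1$ gives a counterexample within the class. ∎

**Remark 5.5.** For state-independent costs we may take $s=3$. A small multiple of the density in Corollary 5.4 is then an admissible input of [16]. Thus the uniqueness theorem of [16, §5.2] needs only one of its experiments, observed on any nonempty open set. The condition $\partial_{z_k}F_1(0)\ne0$ can be replaced by visibility. When $\mathbf G=0$, visibility is also necessary, since the visible populations form a closed subsystem.

**Remark 5.6.** Theorem 5.3 tolerates any measurement error of class $C^{s+3}$, and this exponent is sharp for unobserved populations. Suppose that $F_1=\tilde F_1$ everywhere, with no restriction on the other costs. Then Proposition 3.4(c) holds for $i=1$ at every $x_0$, with constants independent of $x_0$. By (2.1), $\bar u_1(\cdot,0)\in C^\gamma$ for every $\gamma<s+3$.

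## 6 Reconstructing $(\mathbf F,\mathbf G)$ from linear families

Terminal costs require more inputs, regardless of regularity.

**Theorem 6.1.** *Let $\mathcal S$ be a set of continuous initial densities that is finite or spans a space of dimension less than $n$. There is a nonzero $\tilde{\mathbf G}$, polynomial in $\mathbf z$ with smooth coefficients, such that $(\mathbf u,\mathbf m)=(0,\mathbf h)$ solves (1.1) for both cost pairs $(0,0)$ and $(0,\tilde{\mathbf G})$, for every $\mathbf m_0\in\mathcal S$.*

*Proof.* We need $\tilde G_i(x,\mathbf h(x,T))=0$ for all inputs in $\mathcal S$. If $\mathcal S$ is finite, take $\tilde G_i=z_1\prod_a(z_1-h_1^a(x,T))$.

Otherwise let $\mathbf f_1,\dots,\mathbf f_N$ span $\mathcal S$, with $N<n$. Let $H(x)$ be the smooth $n\times N$ matrix with columns $P_T\mathbf f_l(x)$. Its rank is constant on some ball. There is therefore a smooth $b\not\equiv0$, supported in that ball, with $b(x)^\top H(x)=0$. Take $\tilde G_i=b(x)\cdot\mathbf z$. ∎

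Dimension $n$ is attained. Take $\omega_k=k$ in (5.2), choose $\eta>0$ with $\eta\|W_j\|_\infty\le\frac12$ for all $j$, and put

$$
m_{j,0}(x;\varepsilon)=\sum_{l=1}^n\varepsilon_l+\frac{\varepsilon_1}{4}\cos(2\pi x_1)+\eta\,\varepsilon_jW_j(x),\qquad\varepsilon\in\mathbb R^n. \tag{6.1}
$$

These densities are positive when all $\varepsilon_l>0$.

**Theorem 6.2.** *Let $(\mathbf F,\mathbf G)$ and $(\tilde{\mathbf F},\tilde{\mathbf G})$ be admissible. Assume that every population is visible for $\mathbf F$ at a dense set of states, which is automatic if $\mathcal O=\{1,\dots,n\}$. If, for some small $\delta>0$,*

$$
\mathcal M_{(\mathbf F,\mathbf G)}(\mathbf m_0(\cdot;\varepsilon))=\mathcal M_{(\tilde{\mathbf F},\tilde{\mathbf G})}(\mathbf m_0(\cdot;\varepsilon))\qquad\text{for all }\varepsilon\in(0,\delta)^n,
$$

*then $(\mathbf F,\mathbf G)=(\tilde{\mathbf F},\tilde{\mathbf G})$.*

*Proof.* **Step I.** Each of these inputs is $s$-rough by Lemma 5.2. Theorem 5.3 and continuity give $\mathbf F=\tilde{\mathbf F}$ and $\nabla\bar u_k(\cdot,0)=0$ for all $k$. By Lemma 3.1 and (3.3), the solutions are analytic in $\varepsilon$ near $0$. So the last identity, and the equality of the data, hold for all small $\varepsilon\in\mathbb R^n$.

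**Step II.** We compare Taylor expansions in $\varepsilon$, as in [14, 16]. Suppose that $\bar{\mathbf G}\ne0$. Let $p$ be the lowest degree occurring in it, and let $\Psi_k$ be the part of $\bar G_k$ of degree $p$. Write $\mathbf h(x,T)=H(x)\varepsilon$.

In (3.2), the terms of order $q$ in $\mathbf m-\mathbf h$ depend only on terms of lower order. The terms of order $q$ in $\mathbf u$ depend on lower-order terms of $\mathbf u$, on terms of $\mathbf m$ of order at most $q$, and on cost coefficients of degree at most $q$. By induction, $\bar{\mathbf u}$ vanishes through order $p-1$ and $\bar{\mathbf m}$ vanishes through order $p$.

The part of $\bar u_k(\cdot,0)$ of order $p$ is therefore $P_T[\Psi_k(\cdot,H(\cdot)\varepsilon)]$. By Step I, it is constant in $x$. Since $P_T$ is injective,

$$
\Psi_k(x,H(x)\varepsilon)=\Lambda_k(\varepsilon)\qquad\text{for all }x\in\mathbb T^d,\ \varepsilon\in\mathbb R^n, \tag{6.2}
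$$

for some polynomial $\Lambda_k$ with $\Lambda_k(0)=0$. If $k\in\mathcal O$, the data give $\Lambda_k=0$.

**Step III.** We show that $\Lambda_k=0$ also for unobserved $k$, in which case $n\ge2$. Let $\mathbf 1=(1,\dots,1)^\top$ and $c=\frac14e^{-4\pi^2T}$. Then

$$
H(x)=\mathbf 1v(x)^\top+D(x),\qquad v=\mathbf 1+c\cos(2\pi x_1)\mathbf e_1,\qquad D=\eta\operatorname{diag}(P_TW_j).
$$

At $x=0$ and at $x=(\frac12,0,\dots,0)$, all the sines in (5.2) vanish, so $D=0$. The kernels of $H$ at these two points are the distinct hyperplanes $(\mathbf 1\pm c\mathbf e_1)^\perp$, which together span $\mathbb R^n$. By (6.2), $\Lambda_k$ is invariant under translation by both hyperplanes. It is thus constant, and hence zero.

**Step IV.** The derivative of $r\mapsto P_TW_j(r,\dots,r)$ at $r=0$ is positive. So at $x=(r,\dots,r)$, with $r>0$ small, the diagonal entries of $D$ are positive and

$$
\det H=\det D\,(1+v^\top D^{-1}\mathbf 1)>0.
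$$

Since $\det H$ is real analytic, $H(x)$ is invertible on a dense set. Now (6.2) gives $\Psi_k=0$ for every $k$, contradicting the choice of $p$. ∎

## 7 Concluding remarks

We have identified two limits on how far the data in [16] can be reduced. For $C^s$ running costs with connected coupling, one experiment on one population suffices just below the regularity $C^s$. At that regularity, no finite separated family suffices. For running and terminal costs together, with all populations observed, the least dimension of a linear family of inputs is $n$.

Some cases are not covered. Theorem 4.2 uses separation to obtain a Fredholm operator, and we do not know whether finitely many $C^s$ densities with crossing graphs can determine $\mathbf F$. Theorem 5.3 requires all links of a chain to be active at the same state, so it says nothing about an unobserved cost away from the region of coupling. The counterexample in Theorem 6.1 has zero running costs, so it does not show that dimension $n$ is necessary within the class of games connected to a single observed population. Finally, Theorem 5.3 uses arbitrarily fine scales and analytic continuation, and we make no claim of stability.

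## References

[1] H. Bahouri, J.-Y. Chemin and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, 2011.

[2] J.-M. Bony, Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires, *Ann. Sci. École Norm. Sup.* 14 (1981).

[3] P. Friz and A. Shekhar, Doob–Meyer for rough paths, arXiv:1205.2505.

[4] M. Gubinelli, P. Imkeller and N. Perkowski, Paracontrolled distributions and singular PDEs, *Forum Math. Pi* 3 (2015).

[5] M. Hairer and N. S. Pillai, Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths, arXiv:1104.5218.

[6] T. Helin, M. Lassas and L. Oksanen, An inverse problem for the wave equation with one measurement and the pseudorandom noise, arXiv:1011.2527.

[7] M. Huang, R. P. Malhamé and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle, *Commun. Inf. Syst.* 6 (2006).

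[8] O. Imanuvilov and M. Yamamoto, Global Lipschitz stability for an inverse coefficient problem for a mean field game system, arXiv:2307.04025.

[9] V. Isakov, Inverse parabolic problems with the final overdetermination, *Comm. Pure Appl. Math.* 44 (1991).

[10] M. V. Klibanov, J. Li and H. Liu, Coefficient inverse problems for a generalized mean field games system with the final overdetermination, arXiv:2305.01065.

[11] J.-M. Lasry and P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).

[12] Y.-H. Lin and H. Liu, Inverse problems for fractional equations with a minimal number of measurements, arXiv:2203.03010.

[13] H. Liu, C. W. K. Lo and S. Zhang, Inverse problems for mean field games, arXiv:2503.14914.

[14] H. Liu, C. Mou and S. Zhang, Inverse problems for mean field games, *Inverse Problems* 39 (2023), 085003.

[15] K. Ren, An excursion into inverse problems for nonlinear PDEs, arXiv:2612.44036.

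[16] K. Ren, N. Soedjak and K. Wang, Unique determination of cost functions in a multipopulation mean field game model, arXiv:2312.01622.

[17] K. Ren, N. Soedjak, K. Wang and H. Zhai, Reconstructing a state-independent cost function in a mean-field game model, arXiv:2402.09297.

[18] H. Triebel, *Theory of Function Spaces*, Birkhäuser, 1983.

[19] *Inverse problems with a single random measurement*, preprint, arXiv:2612.13517.
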